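\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Sol}{{\rm Sol}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diam}{{\rm diam}}
\newcommand{\tr}{{\rm tr}\,}

\title{On the Limits of Fixed-Time Dynamics for\\ Non-Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical systems that solve a variational inequality (VI) in a fixed time are known under strong monotonicity, error bounds, or uniform nonsingularity of the Jacobian. In this paper, we determine how much non-monotonicity can be tolerated when no such regularity is assumed. The index of a mapping is the least rank of a projection term whose addition makes the mapping monotone. We prove that the VIs of index at most $k$ over a convex body in $\R^m$ can be solved in finite time, by a dynamic that has bounded speed and reads the mapping along its trajectory, if and only if $k=0$ or $m\le2$. In these cases a fixed time suffices. We first show that a single non-monotone direction in $\R^3$ defeats every such dynamic, whatever its memory, even when the mapping is the gradient of a $C^\infty$ function with a unique stationary point. We then construct an explicit differential equation, with a matrix and a scalar as extra states, that solves every Lipschitz monotone VI, and a class of weak Minty VIs, by time $(m+\frac12)\pi$ from every initial condition. In the plane, continuity of the mapping is enough. We close with an Euler discretization whose residuals are summable.
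\end{abstract}

\section{Introduction}

Continuous-time dynamics can do something that iterative methods generally cannot: they can arrive at an exact solution. Finite-time stability \cite{bhat} entered optimization through normalized gradient flows \cite{cortes}. Fixed-time stability \cite{polyakov}, where the settling time is bounded over all initial conditions, was then obtained for gradient flows \cite{gargpanagou} and for proximal dynamics for variational inequalities (VIs) \cite{garg}.

These results rest on a growth condition near the solutions. Typically, an exponentially stable flow is multiplied by a scalar gain, a principle established in general in \cite{ozaslan}. Recent extensions \cite{khan,tran} also use hypotheses of strong monotonicity type. Arefizadeh, Garg and Nedi\'c \cite{agn} carried the program to non-monotone VIs. They assume a uniform nondegeneracy of the Jacobian in the unconstrained case, and a form of quasi-strong monotonicity in the constrained case, and they ask for weaker conditions and for discrete-time variants. In both non-monotone examples of \cite[Section~5]{agn}, monotonicity fails in exactly one direction. This suggests the question that we study: without any growth condition, in how many directions may monotonicity fail?

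The question is about length. A scalar gain does not change the trajectories, and at bounded speed a solution can be reached in finite time only along a curve of finite length. Gradient curves of convex functions have finite length when a minimizer exists \cite{manselli,daniilidis}. Those of smooth non-convex functions need not \cite{absil}, but such examples concern one flow and leave open that another flow does better. Lower bounds against all methods are known for the number of evaluations needed to find Brouwer fixed points \cite{hpv,chendeng}; they use mappings with no monotonicity at all. On the positive side, an ellipsoid method finds approximate solutions under the Minty condition \cite{afsz}, with no bound on the length of its path. Nested convex sets can be followed along a path of bounded length \cite{friedman,bubeck}, by algorithms that have access to the whole set.

In this paper, we answer the question in every dimension (Theorem~\ref{thm:main}). Our contributions are the following.

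\noindent(1) {\it One non-monotone direction.} For $m\ge3$, every dynamic that uses local information fails to reach the solution of some VI along a path of finite length (Theorem~\ref{thm:neg}). The mapping is the gradient of a $C^\infty$ function that is convex in all variables but one and has a unique stationary point. The dynamic may use arbitrary memory and all derivatives of the mapping.

\noindent(2) {\it Monotone and Minty VI.} We introduce the system $\dot x=v$, $\dot S=-vv^\top$, in which $v$ is a normalized extragradient direction preconditioned by $S^2$. It reaches an exact solution along a path of length at most $m$ times the initial radius (Theorem~\ref{thm:flow}). A modification needs no such radius, works on unbounded sets, and has a settling time that depends on $m$ alone (Theorem~\ref{thm:fxts}). Both are ordinary differential equations with $O(m^2)$ states. The Euler discretization of the first keeps its length bound (Theorem~\ref{thm:euler}).

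\noindent(3) {\it Planar VI.} For $m\le2$, every continuous VI over a compact convex set is solved at unit speed in a fixed time (Proposition~\ref{prop:plane}). The procedure is the classical subdivision by winding numbers \cite{weyl,hpv}; we only need to measure its length.

Section~\ref{sec:prelim} sets up the model and states the main result. Sections~\ref{sec:neg}, \ref{sec:minty} and~\ref{sec:plane} treat the three cases above. Section~\ref{sec:disc} discusses the assumptions and the discrete-time variant, and Section~\ref{sec:concl} concludes.

\section{Problem Statement and Preliminaries}\label{sec:prelim}

\textit{Notations}: The Euclidean norm and the induced operator norm are both written $\|\cdot\|$. The identity matrix is $\Id$, and $e_1$ is the first coordinate vector. For a nonempty closed convex set $K\subseteq\R^m$, we write $\Pi_K$ for the projection on $K$ and $N_K(y)$ for the normal cone at $y$. The norm $\|f\|_{C^k}$ is the supremum of the norms of the derivatives of $f$ of orders $0,\dots,k$.

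For a mapping $F:K\to\R^m$, the solution set of VI$(K,F)$ is
\[
\Sol(K,F)=\{x^*\in K\mid \langle F(x^*),x-x^*\rangle\ge0\ \hbox{for all }x\in K\}.
\]
For any $\alpha>0$, it is the set of fixed points of $x\mapsto\Pi_K[x-\alpha F(x)]$. The mapping $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in K$.

\begin{defn}\textbf{Index:}
A mapping $F$ has index at most $k$ if $x\mapsto F(x)+\lambda Px$ is monotone for some $\lambda\ge0$ and some orthogonal projection $P$ of rank at most $k$. Given $K$ and $L>0$, we denote by $\mathcal F_k$ the class of $L$-Lipschitz mappings on $K$ of index at most $k$.
\end{defn}

Thus $\mathcal F_0$ consists of the monotone $L$-Lipschitz mappings, and $\mathcal F_m$ consists of all $L$-Lipschitz mappings. The two examples in \cite{agn} have index one.

An impossibility result needs a model of all dynamics. We only require that a dynamic cannot react to values of $F$ at places it has not visited.

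\begin{defn}\label{def:local}\textbf{Local dynamic:}
Fix $p$ initial points in $K$. A local dynamic with $p$ probes assigns to each $F$ in a given class $p$ continuous curves $x^1,\dots,x^p:[0,\infty)\to K$ starting at these points, subject to the following rule. If $\tilde F$ in the class agrees with $F$ on a neighborhood of the trace
\[
\{x^i(s)\mid 1\le i\le p,\ 0\le s\le t\},
\]
then the curves for $\tilde F$ and for $F$ coincide on $[0,t]$. The length of the dynamic on a time interval is the sum of the lengths of the $p$ curves.
\end{defn}

\begin{rem}\label{rem:model}
The definition covers deterministic differential equations with unique solutions whose right-hand side involves $F$ and its derivatives at the probes. Auxiliary states, time-varying gains, resets of the auxiliary states and dependence on the whole past are allowed. The two families of systems in \cite{agn} have $p=1$ and $p=2$. An estimate of the solution counts as a probe. So does an extragradient point such as $\Pi_K[x-\alpha F(x)]$, once it has traveled from $x(0)$ to its initial value. If the right-hand side is continuous, as is usual in the theory of fixed-time stability, then the length is finite on bounded time intervals.
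\end{rem}

Our main result is the following dichotomy.

\begin{thm}\label{thm:main}
Let $K\subset\R^m$ be a compact convex set with nonempty interior, let $L>0$, and let $0\le k\le m$. The following statements are equivalent.
\begin{itemize}
\item[(a)] There is a local dynamic such that, for every $F\in\mathcal F_k$, some probe reaches $\Sol(K,F)$ at a finite time, and the length up to that time is finite.
\item[(b)] For every $x_0\in K$, there is a local dynamic whose probes start at $x_0$, have speed at most one, and reach $\Sol(K,F)$ by time $18\,m\,\diam(K)$ for every $F\in\mathcal F_k$.
\item[(c)] $k=0$ or $m\le2$.
\end{itemize}
\end{thm}

In (a), the time may depend on $F$ and on the initial points. Hence, outside the cases in (c), finite-time convergence already fails. The proof is completed in Section~\ref{sec:plane}.

\section{VI with One Non-Monotone Direction}\label{sec:neg}

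Throughout this section, $m\ge3$. For $L,\varepsilon>0$, let $\mathcal G$ be the class of $C^\infty$ functions $f:\R^m\to\R$ with
\begin{equation}\label{eq:G}
\|\nabla^2f(x)\|\le L,\qquad \nabla^2f(x)+\varepsilon\, e_1e_1^\top\succeq0\qquad\hbox{for all }x\in\R^m.
\end{equation}
Their gradients belong to $\mathcal F_1$. We build a hard function while the dynamic runs, in the manner of a resisting oracle \cite{nemirovski}. The set of minimizers is shrunk again and again, and each change is made where no probe has been. We first describe the sets that can be used.

\subsection{Shrinking the Solution Set}

Let $\varphi(r)=\frac12\int_0^re^{-1/s}ds$ for $r>0$ and $\varphi(r)=0$ for $r\le0$. This function is $C^\infty$ and convex, $\varphi''$ is bounded, and $0<\varphi'<\frac12$ on $(0,\infty)$. Put
\[
C_0=[-1,1]^m,\qquad Q=[-2,2]^m,\qquad f_0(x)=c\sum_{i=1}^m\varphi(|x_i|-1),
\]
with $c>0$ so small that $\|\nabla^2f_0\|\le L/2$. A \emph{slice} of a set is its intersection with a hyperplane on which $x_1$ is constant.

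\begin{defn}\textbf{Channel:}
A channel is a subset of $C_0$ of the form
\[
\{x\mid x_1\in I,\ a_i(x_1)\le x_i\le b_i(x_1)\ \hbox{for }i=2,\dots,m\},
\]
where the base $I$ is a compact interval with nonempty interior, and $a_i,b_i:\R\to\R$ are $C^\infty$ functions with $a_i<b_i$ on $I$.
\end{defn}

\begin{defn}\textbf{Adapted function:}
Let $C\subseteq C_0$ be a compact set whose projection on the first axis is an interval $I$. A $C^\infty$ function $f$ is adapted to $C$ if:
\begin{itemize}
\item[(1)] $f\ge f_0$, $f=f_0$ outside $Q$, and $\{f=0\}=C$;
\item[(2)] $\nabla^2f+\varepsilon\,e_1e_1^\top\succeq0$;
\item[(3)] whenever $\partial_2f(x)=\dots=\partial_mf(x)=0$, we have $\partial_1f(x)<0$ if $x_1<\min I$, and $\partial_1f(x)>0$ if $x_1>\max I$.
\end{itemize}
\end{defn}

The function $f_0$ is adapted to $C_0$. By (2), an adapted function is convex in $(x_2,\dots,x_m)$, and by (1) its minimum over these variables is $0$ when $x_1\in I$. Therefore,
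\begin{equation}\label{eq:slice}
x_1\in I\ \hbox{ and }\ \partial_2f(x)=\dots=\partial_mf(x)=0\quad\Longrightarrow\quad x\in C.
\end{equation}
Together with (3), this shows that the stationary points of $f$ are exactly the points of $C$.

The next lemma adds one constraint to $C$ by a change that is invisible away from $C$.

\begin{lem}\label{lem:one}
Let $f$ be adapted to $C$, and let $\ell$ be of one of the following types.
\begin{itemize}
\item[(a)] $\ell(x)=\pm x_i-b(x_1)$, with $i\ge2$ and $b$ of class $C^\infty$. Moreover, $C\cap\{\ell\le0\}$ still projects onto $I$, and $\ell<0$ on the slices of $C$ over the two endpoints of $I$.
\item[(b)] $\ell(x)=\pm(x_1-s)$, with $s\in I$.
\end{itemize}
For $\delta>0$, let $f_\delta=f+\varphi(\delta\ell-f)$ on $Q$, and $f_\delta=f$ outside $Q$. Then, for all small $\delta$, the function $f_\delta$ is adapted to $C\cap\{\ell\le0\}$. Moreover, $f_\delta\ge f$, with equality wherever $f\ge\delta\max_Q\ell$, and $\|f_\delta-f\|_{C^k}\to0$ as $\delta\to0$ for every $k$.
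\end{lem}

\begin{proof}
The difference $f_\delta-f\ge0$ is supported in $E_\delta=\{x\in Q\mid f(x)\le\delta\ell(x)\}$. As $\delta\to0$, every limit point of points of $E_\delta$ satisfies $f=0$ and $\ell\ge0$. By compactness, $E_\delta$ eventually lies in any given neighborhood of $C\cap\{\ell\ge0\}$. In particular, it lies in the interior of $Q$, so $f_\delta$ is $C^\infty$. On $Q$, the argument $\delta\ell-f$ is at most $\delta\max_Q\ell$, and its derivatives are bounded uniformly in $\delta\le1$. All derivatives of $\varphi$ vanish on $(-\infty,0]$, so $\|f_\delta-f\|_{C^k}\to0$. Also, $f_\delta(x)=0$ if and only if $f(x)=0$ and $\ell(x)\le0$. This gives (1).

On $Q$, with $w=\delta\nabla\ell-\nabla f$, and with $\varphi',\varphi''$ evaluated at $\delta\ell-f$, we have
\[
\nabla f_\delta=(1-\varphi')\nabla f+\varphi'\,\delta\nabla\ell,\qquad
\nabla^2f_\delta=(1-\varphi')\nabla^2f+\varphi'\,\delta\nabla^2\ell+\varphi''\,ww^\top .
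\]
Since $\nabla^2\ell=(\partial_1^2\ell)\,e_1e_1^\top$, condition (2) holds as soon as $\delta|\partial_1^2\ell|\le\varepsilon$ on $Q$.

It remains to check (3). In case (a), the compact set $C\cap\{\ell\ge0\}$ lies over the interior of $I$, and so does $E_\delta$ for small $\delta$. Thus, $f$ is unchanged near every point to which (3) refers.

In case (b), take $\ell=s-x_1$; the other sign is symmetric. The new interval is $[s,\max I]$. Nothing changes outside $Q$ or where $x_1>s$, so let $x\in Q$ have $x_1<s$ and $\partial_if_\delta(x)=0$ for $i\ge2$. Since $\varphi'<1$, also $\partial_if(x)=0$ for $i\ge2$, and
\[
\partial_1f_\delta(x)=(1-\varphi')\,\partial_1f(x)-\delta\varphi'.
\]
If $x_1<\min I$, this is negative by (3) for $f$. Otherwise $x\in C$ by \eqref{eq:slice}, so $f(x)=0$ and $\partial_1f(x)=0$. The value is then $-\delta\varphi'(\delta\ell(x))<0$.
\end{proof}

\begin{lem}\label{lem:shrink}
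Let $f$ be adapted to a channel $C$, and let $C'\subset C$ be a channel whose base lies in the interior of the base of $C$. For every $\eta>0$ and every $k$, there is a function $\tilde f$ adapted to $C'$ such that
\[
\tilde f\ge f,\qquad \tilde f=f\ \hbox{ on }\{f\ge\eta\},\qquad \|\tilde f-f\|_{C^k}\le\eta .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{ap:shrink}.
\end{proof}

\subsection{Failure of Finite-time Convergence}

By Lemma~\ref{lem:shrink}, it is enough to keep a nested sequence of channels away from the probes. We use a horizontal slab that carries many thin vertical pillars. The slab is far from the probes in the vertical direction. The pillars are too many to be visited in the time needed to reach the slab. An unvisited pillar still has its full height, so the argument can be repeated inside it.

\begin{thm}\label{thm:neg}
Let $m\ge3$, let $K\subseteq\R^m$ be a closed convex set with nonempty interior, and let $L,\varepsilon>0$. For every local dynamic on the class $\{\nabla f\mid f\in\mathcal G\}$, there is $f\in\mathcal G$ with the following properties.
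\begin{itemize}
\item[(a)] The function $f$ is coercive and has a unique stationary point $x^*$, and $\Sol(K,\nabla f)=\{x^*\}$.
\item[(b)] If the dynamic for $\nabla f$ has finite length on $[0,T)$, where $0<T\le\infty$, then all probes stay at a positive distance from $x^*$ on $[0,T)$.
\end{itemize}
\end{thm}

\begin{proof}
A translation and a dilation only change the values of $L$ and $\varepsilon$. We may therefore assume that $Q$ lies in the interior of $K$ and contains none of the $p$ initial points.

\medskip\noindent
{\it Step 1: The limit function.}
We will choose channels $C_0\supset C_1\supset\cdots$, each base lying in the interior of the previous one, with $\bigcap_jC_j=\{x^*\}$. The function $f_{j+1}$ adapted to $C_{j+1}$ is obtained from $f_j$ by Lemma~\ref{lem:shrink}, with $k=j+2$ and $\eta=\eta_j$. We always take $\eta_0\le L/4$ and $\eta_{j+1}\le\eta_j/2$. Then all $f_j$ belong to $\mathcal G$, and they increase to a function $f\in\mathcal G$. Since $f_i\ge f_j$ and $\eta_i\le\eta_j$ for $i\ge j$,
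\begin{equation}\label{eq:freeze}
f_i=f=f_j\quad\hbox{on the open set }\{f_j>\eta_j\},\qquad\hbox{for all }i\ge j.
\end{equation}
We have $f\ge f_0$ and $f(x^*)=0$, so $f$ is coercive and $x^*$ minimizes it. If $x\ne x^*$, then $f_j(x)>\eta_j$ for large $j$. By \eqref{eq:freeze}, $\nabla f(x)=\nabla f_j(x)\ne0$. Finally, a boundary point $x$ of $K$ lies outside $Q$, where $f$ equals the convex function $f_0$. Hence $\langle\nabla f(x),0-x\rangle\le-f_0(x)<0$, and $x$ is not a solution. This proves (a) for any such choice of channels.

\medskip\noindent
{\it Step 2: Two operations.}
The construction maintains an index $j$ and a time $\tau$ such that the trace $P$ of the dynamic for $\nabla f_j$ on $[0,\tau]$ is disjoint from $C_j$. Initially, $j=0$ and $\tau=0$.

To \emph{shrink}, we choose $C_{j+1}$, take $\eta_j<\min_Pf_j$, and increase $j$ by one. By \eqref{eq:freeze} and Definition~\ref{def:local}, the curves on $[0,\tau]$ are the same for all later functions and for $f$.

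To \emph{run} with radius $r$, we need all probes to be farther than $r$ from $C_j$ at time $\tau$. We advance $\tau$ to the first time at which some probe is at distance $r$ from its present position. The trace remains disjoint from $C_j$, and the length grows by at least $r$.

If that time does not exist, then the whole trace for $\nabla f_j$ lies in a compact set $P'$ disjoint from $C_j$. In this case we take $\eta_j<\min_{P'}f_j$ and shrink the channels to a point in any way. The curves for $\nabla f$ then stay in $P'$ forever, and (b) holds. From now on, we assume that every run ends.

\medskip\noindent
{\it Step 3: One stage.}
Stage $n=1,2,\dots$ starts when the current channel is a box
\[
B_n=I\times U\times Z\times W,
\]
where $I,U,Z$ are the ranges of $x_1,x_2,x_3$, and $W$ is the range of the other coordinates. All sides have length at most $2/n$, and $Z$ has length exactly $2/n$. We have $B_1=C_0$.

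Divide $Z$ into $p+1$ equal intervals. The interior of one of them contains the third coordinate of no probe. Let $Z_0$ be its middle third. All probes are then at distance at least
\[
d=\frac{2}{3(p+1)n}
\]
from the slab $\{x\mid x_3\in Z_0\}$.

Let $q$ be a large integer and $r=d/(2q)$. A grid of spacing $5r$ has on the order of $q^2$ points in the interior of $I\times U$. For large $q$, a small perturbation of some of them gives $pq+1$ interior points $(s_k,u_k)$, with pairwise distances greater than $4r$ and with distinct first coordinates. Choose pairwise disjoint closed intervals $J_k$ in the interior of $I$, centered at $s_k$, and closed intervals $U_k\subset U$ centered at $u_k$. Take them so short that $J_k\times U_k$ lies in the open disk of radius $r$ about $(s_k,u_k)$. Choose $C^\infty$ functions $\theta_k,\beta_k:\R\to[0,1]$ supported in $J_k$, such that $\theta_k=1$ on the support of $\beta_k$ and $\beta_k=1$ near $s_k$.

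For a set $A$ of indices, let $\beta_A=\sum_{k\in A}\beta_k$ and $\theta=\sum_k\theta_k$. Let $C(A)\subseteq B_n$ be the channel with base $I$ given by
\[
x_2\in(1-\theta(x_1))\,U+\sum_k\theta_k(x_1)\,U_k,\qquad
x_3\in(1-\beta_A(x_1))\,Z_0+\beta_A(x_1)\,Z,\qquad (x_4,\dots,x_m)\in W .
\]
This channel decreases when $A$ decreases, and
\begin{equation}\label{eq:pillars}
C(A)\subseteq\{x\mid x_3\in Z_0\}\ \cup\ \bigcup_{k\in A}\{x\mid(x_1,x_2)\in J_k\times U_k\}.
\end{equation}
For $k\in A$, it contains a pillar $J\times U_k\times Z\times W$, where $J$ is a short interval about $s_k$.

Start with all indices in $A$, and perform the following round $q$ times.
\begin{itemize}
\item[(i)] Remove from $A$ each $k$ such that $(s_k,u_k)$ is within distance $2r$ of the first two coordinates of some probe.
\item[(ii)] Shrink to $C(A)$, with a base slightly shorter than the current one that still contains all $J_k$ in its interior.
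\item[(iii)] Run with radius $r$.
\end{itemize}
The run is allowed by \eqref{eq:pillars}. Indeed, the probes are farther than $r$ from the remaining pillars by (i), and their distance from the slab is at least $d-(q-1)r>r$.

Each probe removes at most one index per round, because the points $(s_k,u_k)$ are more than $4r$ apart. After $q$ rounds, some index $k$ is therefore left. We shrink to a box $B_{n+1}$ inside its pillar, with all sides of length at most $2/(n+1)$ and the third side of length exactly $2/(n+1)$. This ends the stage, during which the length has grown by at least $qr=d/2$.

\medskip\noindent
{\it Step 4: Conclusion.}
The boxes $B_n$ shrink to a point $x^*$. Let $\tau_n$ be the time at the end of stage $n$. For the limit function $f$, the trace on $[0,\tau_n]$ is a compact set that does not contain $x^*$. The length on $[0,\tau_n]$ is at least
\[
\frac1{3(p+1)}\sum_{i=1}^n\frac1i ,
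\]
which tends to infinity. If the length on $[0,T)$ is finite, then $T\le\tau_n$ for some $n$, and (b) follows.
\end{proof}

For $K=\R^m$, property (a) makes $x^*$ globally asymptotically stable for the gradient flow of $f$. Thus, asymptotic convergence is easy to obtain on these problems, yet no single redesign turns it into finite-time convergence on all of them.

\section{Monotone and Minty VI}\label{sec:minty}

In this section, $K\subseteq\R^m$ is any nonempty closed convex set, and $F:K\to\R^m$ is $L$-Lipschitz. We use the weak Minty condition of \cite{ddj,pethick}.

\begin{assum}\label{as:minty}
For some $0\le\nu<1/(2L)$, the following closed convex set is nonempty:
\[
M=\{x^*\in K\mid\langle w,y-x^*\rangle\ge-\nu\|w\|^2\ \hbox{for all }y\in K,\ w\in F(y)+N_K(y)\}.
\]
\end{assum}

For $\nu=0$, this is the Minty condition: $\langle F(y),y-x^*\rangle\ge0$ for all $y\in K$. It holds for every solution of a monotone VI. It also follows from \cite[Assumption~1]{agn} when the solution is unique.

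Choose $\alpha\in(0,1/L)$ such that $\mu:=1/(1+\alpha L)-\nu/\alpha$ is positive. For $x\in\R^m$, define
\begin{equation}\label{eq:g}
y(x)=\Pi_K\big[x-\alpha F(\Pi_K[x])\big],\qquad g(x)=x-y(x)-\alpha\big(F(\Pi_K[x])-F(y(x))\big).
\end{equation}
This is the direction of Tseng's method \cite{tseng}, with $F$ evaluated only in $K$. The next estimate is known in essence \cite{pethick}.

\begin{lem}\label{lem:g}
The mapping $g$ is Lipschitz continuous, and its zero set is $\Sol(K,F)$. For all $x^*\in M$,
\begin{equation}\label{eq:margin}
\langle g(x),x-x^*\rangle\ge\mu\|g(x)\|^2\qquad\hbox{for all }x\in\R^m.
\end{equation}
In particular, $M\subseteq\Sol(K,F)$, with equality when $F$ is monotone.
\end{lem}
\begin{proof}
See Appendix~\ref{ap:g}.
\end{proof}

\subsection{Finite-time Stability}

For a symmetric matrix $S\succ0$ and a point $x$ with $g(x)\ne0$, let
\[
v=v(x,S)=-\frac{S^2g(x)}{\|S^2g(x)\|}.
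\]
We consider the system
\begin{equation}\label{eq:flow}
\dot x=v,\qquad \dot S=-vv^\top .
\end{equation}
Its right-hand side is locally Lipschitz where it is defined. Here and below, a trajectory is held at rest once $x$ reaches $\Sol(K,F)$.

The ellipsoid $\{x+Sz\mid\|z\|\le1\}$ localizes a solution, as in the ellipsoid method \cite{nemirovski,shor}, and the use of an extragradient cut follows \cite{afsz}. The difference is in the update of the shape. The matrix $S$ is reduced along the direction of motion, so that its trace pays for the distance traveled. Mean width plays this role for the Steiner point in \cite{bubeck}.

\begin{lem}\label{lem:id}
Let $x^*\in M$, $S\succ0$, $g=g(x)\ne0$, and $\xi=S^{-1}(x-x^*)$. Then
\begin{equation}\label{eq:id}
\langle\xi,S^{-1}v\rangle\le-\frac{\mu\|g\|^2}{\|S^2g\|},\qquad
\|S^{-1}v\|^2\le\frac{\|g\|}{\|S^2g\|},\qquad
v^\top S^{-1}v\le\frac{\|g\|}{\|Sg\|}.
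\end{equation}
If $\|\xi\|\le1$, then $\|Sg\|\ge\mu\|g\|^2$.
\end{lem}
\begin{proof}
We have $S^{-1}v=-Sg/\|S^2g\|$, so $\langle\xi,S^{-1}v\rangle=-\langle x-x^*,g\rangle/\|S^2g\|$, and \eqref{eq:margin} gives the first inequality. The other two follow from $\|Sg\|^2=\langle g,S^2g\rangle\le\|g\|\,\|S^2g\|$ and $v^\top S^{-1}v\le\|S^{-1}v\|$. The last statement follows from $\mu\|g\|^2\le\langle g,x-x^*\rangle=\langle Sg,\xi\rangle$.
\end{proof}

\begin{thm}\label{thm:flow}
Let Assumption~\ref{as:minty} hold, and let $S(0)=R\,\Id$ with $R>\dist(x(0),M)$. Then the trajectory of \eqref{eq:flow} reaches $\Sol(K,F)$ at a time $T\le mR$. Moreover, $\dist(x(t),M)\le\dist(x(0),M)$ for all $t$.
\end{thm}

\begin{proof}
Assume that $g(x(0))\ne0$, and let $[0,T)$ be the maximal interval of existence in the set where $g(x)\ne0$ and $S\succ0$. Since $\tr S(t)=mR-t$, we have $T\le mR$. The velocity is bounded, so the limits $x(T)$ and $S(T)$ exist.

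Let $x^*$ be the projection of $x(0)$ on $M$, and let $\xi=S^{-1}(x-x^*)$. Then
\begin{equation}\label{eq:xi}
\dot\xi=S^{-1}(\dot x-\dot S\xi)=(1+\langle v,\xi\rangle)\,S^{-1}v,\qquad
\frac{d}{dt}\|\xi\|^2=2(1+\langle v,\xi\rangle)\,\langle\xi,S^{-1}v\rangle .
\end{equation}
By \eqref{eq:id}, the last expression is nonpositive when $\|\xi\|\le1$. Since $\|\xi(0)\|<1$, the norm $\|\xi\|$ is nonincreasing. As $0\prec S(t)\preceq R\,\Id$, we obtain
\[
\|x(t)-x^*\|\le R\,\|\xi(t)\|\le R\,\|\xi(0)\|=\|x(0)-x^*\|.
\]
By Lemma~\ref{lem:id}, we also have
\[
\frac{d}{dt}\log\det S=-v^\top S^{-1}v\ge-\frac1{\mu\|g(x)\|}.
\]
If $g(x(T))\ne0$, then the right-hand side is bounded on $[0,T]$. Hence $S(T)\succ0$, and the solution extends beyond $T$, a contradiction. Therefore, $x(T)\in\Sol(K,F)$.
\end{proof}

\subsection{Fixed-time Stability}

We now remove the need for a bound on $\dist(x(0),M)$, and we allow every initial matrix. By Lemma~\ref{lem:id}, the inequality $\|Sg\|<\mu\|g\|^2$ proves that the ellipsoid misses $M$. We respond to it by enlarging $S$. A scalar state $R>0$ records the enlargement and periodically forces a much larger one.

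Let $\Gamma=(m+3)^2$. Let $\chi:\R\to[0,1]$ be a Lipschitz function of period one, with $\chi=0$ on $[0,\frac12]$ and $\chi(\frac34)=1$. Define
\[
\sigma=\chi(\log_\Gamma R)\cdot\Pi_{[0,1]}\left[\frac{2\|Sg(x)\|}{\mu\|g(x)\|^2}-1\right],\qquad
\rho=1+R^2+\Big(\frac{\tr S}{m}\Big)^2,
\]
and consider the system
\begin{equation}\label{eq:fxts}
\dot x=\rho\,\sigma v,\qquad
\dot S=\rho\big(-\sigma vv^\top+(1-\sigma)\Id\big),\qquad
\dot R=\rho\,(1-\sigma).
\end{equation}
Its right-hand side is locally Lipschitz on $\Omega=\{(x,S,R)\mid g(x)\ne0,\ S\succ0,\ R>0\}$.

\begin{thm}\label{thm:fxts}
Let Assumption~\ref{as:minty} hold. From every initial state in $\Omega$, the trajectory of \eqref{eq:fxts} reaches $\Sol(K,F)$ at a time
\[
T\le\Big(m+\frac12\Big)\pi .
\]
If $R(0)=\mu\|g(x(0))\|$ and $S(0)=R(0)\,\Id$, then the curve $x(\cdot)$ has length at most $(m+3)^6\,\dist(x(0),M)$. In particular, with this initialization, the solution set of every solvable Lipschitz monotone VI is fixed-time stable with respect to $x$.
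\end{thm}

\begin{proof}
Let $[0,T)$ be the maximal interval of existence in $\Omega$, and let $s=\tr S/m$. Consider the Lyapunov function
\[
V=m\int_0^s\frac{du}{1+u^2+R^2}+(m+1)\Big(\frac\pi2-\arctan R\Big),\qquad 0\le V\le\Big(m+\frac12\Big)\pi .
\]
The integral decreases in $R$, and $\dot R\ge0$. Since $m\dot s=\rho(-\sigma+m(1-\sigma))$ and $\rho\ge1+R^2$, we get
\[
\dot V\le-\sigma+m(1-\sigma)-(m+1)(1-\sigma)=-1 .
\]
Hence, $T\le(m+\frac12)\pi$. It remains to show that $x(t)$ tends to a solution. We use the time variable $\tau=\int\rho\,dt$, in which the factor $\rho$ disappears. Taking traces, the length of $x(\cdot)$ up to any time equals
\begin{equation}\label{eq:len}
\int\sigma\,d\tau=\tr S(0)-\tr S+m\,(R-R(0))\le\tr S(0)+mR .
\end{equation}

We claim that $R$ is bounded. Let $x^*$ be the projection of $x(0)$ on $M$, and let $B=\|x(0)-x^*\|+\tr S(0)+R(0)$. Let $j$ be the least integer with $\Gamma^j\ge B$. Suppose that $R$ reaches $\Gamma^{j+1/2}=(m+3)\Gamma^j$. When $R=\Gamma^j$, relation \eqref{eq:len} gives $\|x-x^*\|\le(m+1)\Gamma^j$. While $R$ passes from $\Gamma^j$ to $\Gamma^{j+1/2}$, we have $\sigma=0$. So $x$ does not move, and $S$ grows by $(m+2)\Gamma^j\,\Id$. At the end of this passage, $\xi=S^{-1}(x-x^*)$ satisfies $\|\xi\|<1$. As in \eqref{eq:xi},
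\[
\frac{d}{d\tau}\|\xi\|^2=2\sigma(1+\langle v,\xi\rangle)\langle\xi,S^{-1}v\rangle-2(1-\sigma)\,\xi^\top S^{-1}\xi,
\]
so $\|\xi\|<1$ from then on. By Lemma~\ref{lem:id}, we then have $\sigma=\chi(\log_\Gamma R)$. Thus, $R$ solves the scalar equation $dR/d\tau=1-\chi(\log_\Gamma R)$ and cannot cross its equilibrium $\Gamma^{j+3/4}$. In all cases, $R\le\Gamma^{j+1}\le\Gamma^2B$.

By \eqref{eq:len}, the length of $x(\cdot)$ is at most $(m+3)^5B$. The range of $\tau=\int\sigma\,d\tau+R-R(0)$ is bounded, and so is the velocity with respect to $\tau$. Hence, the state has a limit as $t\to T$. Since $\sigma>0$ only if $\|Sg\|>\mu\|g\|^2/2$, relation \eqref{eq:id} gives
\[
\frac{d}{d\tau}\log\det S\ge-\sigma\,v^\top S^{-1}v\ge-\frac2{\mu\|g(x)\|}.
\]
If $g(x(T))\ne0$, then the limit state lies in $\Omega$, which contradicts maximality. Therefore, $x(T)\in\Sol(K,F)$.

For the stated initialization, \eqref{eq:margin} gives $R(0)\le\|x(0)-x^*\|$, so $B\le(m+2)\,\dist(x(0),M)$. This proves the length bound, which implies the Lyapunov stability of $M$. For a monotone mapping, $M=\Sol(K,F)$.
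\end{proof}

\section{Planar VI}\label{sec:plane}

In the plane, a curve of finite length can enclose a solution. This is what fails for $m\ge3$, where the pillars of Theorem~\ref{thm:neg} slip between the curves traced by the probes.

\begin{prop}\label{prop:plane}
Let $m\le2$, and let $K\subset\R^m$ be a compact convex set of diameter $D>0$. For every $x_0\in K$, there is a local dynamic with one probe of speed at most one that reaches $\Sol(K,F)$ by time $18D$ for every continuous $F$.
\end{prop}

\begin{proof}
For $m=1$, move in the direction of $-F$ until a zero of $F$ or an endpoint of $K$ is reached. For $m=2$, let
\[
h(x)=x-\Pi_K\big[\Pi_K[x]-F(\Pi_K[x])\big],\qquad x\in\R^2 .
\]
This mapping is continuous, and its zeros are the solutions. We move a point $x(t)$ at unit speed, place the probe at $\Pi_K[x(t)]$, and stop if $h(x(t))=0$.

First, go to the center $c$ of a square $Q_0\supseteq K$ of side $D$. From the center of the current square, of side $a$, go once around each of its four quarters, and record the winding number of $h$ on each loop. This takes time $8a$. Then go to the center of the first quarter with a nonzero winding number, which takes time $\sqrt2a/4$, and repeat.

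If no zero is met, such a quarter exists, because the four winding numbers add up to that of the current square. For $Q_0$, the winding number is one. Indeed, $x-h(x)\in K\subseteq Q_0$, so the homotopy $x-(1-\theta)(x-h(x))-\theta c$ does not vanish on the boundary of $Q_0$ for $0<\theta\le1$.

Every selected square contains a zero of $h$. The squares shrink to a point, which is therefore a solution. The total time is at most $D/\sqrt2+2D(8+\sqrt2/4)<18D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly, (b) implies (a). If $k\ge1$ and $m\ge3$, then $\mathcal F_k$ contains the gradients of the functions in $\mathcal G$, and Theorem~\ref{thm:neg} rules out (a). Thus, (a) implies (c).

Assume (c), and let $D=\diam(K)$. If $m\le2$, then (b) is Proposition~\ref{prop:plane}. If $k=0$, then Assumption~\ref{as:minty} holds with $\nu=0$, since a continuous VI over a compact convex set has a solution. Apply Theorem~\ref{thm:flow} with $\alpha=1/(2L)$ and $R=2D$. The probes are $\Pi_K[x(t)]$ and $y(x(t))$, and the second one first travels from $x_0$ to $y(x_0)$. Their speeds are at most $3/2$, and the dynamic is local by uniqueness of solutions. After slowing down by the factor $3/2$, the total time is at most $D+3mD$.
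\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Role of the Assumptions}

\textit{Finite length.} Some restriction on the speed is needed for Theorem~\ref{thm:main} to have content. For $K=\R^m$ and the function of Theorem~\ref{thm:neg}, the system $\dot x=-\sqrt f\,\nabla f/\|\nabla f\|^2$ gives $\dot f=-\sqrt f$, so it reaches $x^*$ in finite time. The theorem says that, on some function of the class, a gain of this kind must drive a probe through an infinite distance.

\textit{Scalar gains.} The Korpelevich system of \cite{agn} does not cover the monotone case under any scalar gain. Take $K=\R^2$ and $F(x)=(x_2,-x_1)$. The diagonal $x=y$ is invariant for that system, and on it the system reads $\dot x=-\alpha F(x)$. The trajectories are circles, and a gain only changes the speed along them.

\textit{Normalization.} The vector field in \eqref{eq:flow} is bounded, but it does not vanish continuously at the solutions, as in \cite{cortes}. This cannot be avoided if the settling time is to be independent of $F$. Multiplying a monotone mapping by a small positive number keeps its solution set. A dynamic whose speed tends to zero with the size of $F$ would then take arbitrarily long.

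\subsection{Discrete-time Variant}

The explicit Euler scheme for \eqref{eq:flow}, with a stepsize proportional to the residual, is
\begin{equation}\label{eq:euler}
x^{k+1}=x^k+h_kv^k,\qquad S^{k+1}=S^k-h_k\,v^k(v^k)^\top,\qquad h_k=\frac\mu2\,\|g(x^k)\|,
\end{equation}
where $v^k=v(x^k,S^k)$. It stops if $g(x^k)=0$. An iteration uses two evaluations of $F$, two projections, and $O(m^2)$ arithmetic operations. The usual analysis of extragradient methods bounds the sum of the squared residuals. Here, the residuals themselves are summable.

\begin{thm}\label{thm:euler}
Let Assumption~\ref{as:minty} hold, and let $S^0=R\,\Id$ with $R\ge\dist(x^0,M)$. Then the method \eqref{eq:euler} is well defined, its iterates converge to a solution, and
\[
\sum_k\|x^{k+1}-x^k\|=\frac\mu2\sum_k\|g(x^k)\|\le mR .
\]
\end{thm}

\begin{proof}
Let $x^*$ be the projection of $x^0$ on $M$, and assume that $g(x^0)\ne0$. We show by induction that $S^k\succ0$ and that $\xi^k=(S^k)^{-1}(x^k-x^*)$ satisfies $\|\xi^k\|\le1$. We drop the index $k$ and mark the next iterate by $+$. By Lemma~\ref{lem:id}, we have $h\,v^\top S^{-1}v\le\frac12$, so $S^+\succ0$. Multiplying by $S^+$, one checks that
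\[
\xi^+=\xi+\gamma\,S^{-1}v,\qquad \gamma=\frac{h\,(1+\langle v,\xi\rangle)}{1-h\,v^\top S^{-1}v}\in[0,\,2\mu\|g\|].
\]
By \eqref{eq:id},
\[
\|\xi^+\|^2-\|\xi\|^2\le\frac{\gamma\,\|g\|}{\|S^2g\|}\,\big(\gamma-2\mu\|g\|\big)\le0 .
\]
This completes the induction. Since $\tr S^{k+1}=\tr S^k-h_k>0$, we have $\sum_kh_k\le mR$. Thus, the iterates converge and $g(x^k)\to0$, so the limit is a solution.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined, in terms of the dimension and the index of the mapping, when VIs can be solved in finite or fixed time at bounded speed. Monotone problems need no growth condition, and an ordinary differential equation with one matrix state solves all of them. Planar problems need no monotonicity. In every other case, one non-monotone direction rules out finite-time convergence for all local dynamics. Results for non-monotone VIs must therefore use additional structure, such as the nondegeneracy assumed in \cite{agn} or a Minty solution.

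Three questions are left open. Theorem~\ref{thm:neg} is proved for deterministic dynamics only. It does not give the rate at which the time to reach a residual $\epsilon$ must grow as $\epsilon\to0$. Finally, we do not know whether a differential equation of comparable size can improve the factor $m$ in Theorem~\ref{thm:flow}.

\begin{thebibliography}{99}

\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem{afsz} I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

\bibitem{agn} S. Arefizadeh, K. Garg, and A. Nedi\'c. On fixed-time stability of continuous dynamics for non-monotone variational inequalities. arXiv:2606.21573, 2026.

\bibitem{bhat} S. P. Bhat and D. S. Bernstein. Finite-time stability of continuous autonomous systems. \emph{SIAM J. Control Optim.}, 38(3):751--766, 2000.

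\bibitem{bubeck} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In \emph{Proc. SODA}, 2020. arXiv:1811.00999.

\bibitem{chendeng} X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. \emph{J. ACM}, 55(3), 2008.

\bibitem{cortes} J. Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica}, 42(11):1993--2000, 2006.

\bibitem{daniilidis} A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem{ddj} J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In \emph{Proc. AISTATS}, 2021.

\bibitem{friedman} J. Friedman and N. Linial. On convex body chasing. \emph{Discrete Comput. Geom.}, 9(3):293--321, 1993.

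\bibitem{garg} K. Garg, M. Baranwal, R. Gupta, and M. Benosman. Fixed-time stable proximal dynamical system for solving MVIPs. \emph{IEEE Trans. Automat. Control}, 68(8):5029--5036, 2023.

\bibitem{gargpanagou} K. Garg and D. Panagou. Fixed-time stable gradient flows: applications to continuous-time optimization. \emph{IEEE Trans. Automat. Control}, 66(5):2002--2015, 2021.

\bibitem{hpv} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5(4):379--416, 1989.

\bibitem{khan} V. K. Khan, V. K. Varshney, and M. K. Ahmad. Fixed-time convergence of time-varying neurodynamic systems for mixed variational inequalities. arXiv:2605.00002, 2026.

\bibitem{manselli} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38:211--227, 1991.

\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

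\bibitem{ozaslan} I. K. Ozaslan and M. R. Jovanovi\'c. From exponential to finite/fixed-time stability: applications to optimization. arXiv:2409.11713, 2024.

\bibitem{pethick} T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. In \emph{Proc. ICLR}, 2022.

\bibitem{polyakov} A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Trans. Automat. Control}, 57(8):2106--2110, 2012.

\bibitem{shor} N. Z. Shor. Cut-off method with space extension in convex programming problems. \emph{Cybernetics}, 13:94--96, 1977.

\bibitem{tran} N. V. Tran. A novel neural network with predefined-time stability for solving generalized monotone inclusion problems with applications. arXiv:2601.20338, 2026.

\bibitem{tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38(2):431--446, 2000.

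\bibitem{weyl} H. Weyl. Randbemerkungen zu Hauptproblemen der Mathematik. \emph{Math. Z.}, 20:131--150, 1924.

\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:shrink}}\label{ap:shrink}

\begin{proof}
Let $C$ be given by $I,a_i,b_i$, and let $C'$ be given by $\tilde I,\tilde a_i,\tilde b_i$. On $\tilde I$ we have $-1\le a_i\le\tilde a_i<\tilde b_i\le b_i\le1$. By continuity, $\tilde I$ has an open neighborhood $N$ in the interior of $I$ on which, for every $i$, the interval $[\tilde a_i,\tilde b_i]$ is nonempty, lies in $(-2,2)$, and meets $[a_i,b_i]$. Let $\theta:\R\to[0,1]$ be a $C^\infty$ function with compact support in $N$ and equal to one on $\tilde I$. Put
\[
\hat a_i=\theta\,\tilde a_i-2(1-\theta),\qquad \hat b_i=\theta\,\tilde b_i+2(1-\theta).
\]
The interval $[\hat a_i,\hat b_i]$ meets $[a_i,b_i]$ at every point of $I$. It equals $[\tilde a_i,\tilde b_i]$ on $\tilde I$, and it equals $[-2,2]$ at the endpoints of $I$.

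Apply Lemma~\ref{lem:one}(a) successively to the $2(m-1)$ functions $\hat a_i(x_1)-x_i$ and $x_i-\hat b_i(x_1)$. All slices over $I$ remain nonempty boxes, and each of these functions is negative on the two end slices, so the lemma applies at each step. Then apply Lemma~\ref{lem:one}(b) twice to reduce the base to $\tilde I$. The result is adapted to $C'$. Each of the $2m$ steps increases the function. For small $\delta$, each step changes it only where it is less than $\eta$, and by at most $\eta/(2m)$ in the $C^k$ norm. The stated properties follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:g}}\label{ap:g}

\begin{proof}
Lipschitz continuity is clear from \eqref{eq:g}. Write $y=y(x)$, $g=g(x)$, $d=x-y$, and $l=\alpha L<1$. Since $y\in K$, we have $\|\Pi_K[x]-y\|\le\|d\|$, and so
\[
\|g-d\|\le l\,\|d\|.
\]
Thus, $g=0$ if and only if $d=0$. This means that $x\in K$ and $x=\Pi_K[x-\alpha F(x)]$, that is, $x\in\Sol(K,F)$. Squaring the same inequality and using $\|g\|\le(1+l)\|d\|$, we obtain
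\[
2\langle g,d\rangle\ge\|g\|^2+(1-l^2)\|d\|^2\ge\frac{2}{1+l}\,\|g\|^2 .
\]
By the definition of the projection, $x-\alpha F(\Pi_K[x])-y\in N_K(y)$. Hence, $g/\alpha\in F(y)+N_K(y)$, and for $x^*\in M$ we have $\langle g,y-x^*\rangle\ge-(\nu/\alpha)\|g\|^2$. Adding the two estimates gives \eqref{eq:margin}.

Taking $x=x^*$ in \eqref{eq:margin} shows that $g(x^*)=0$, so $M\subseteq\Sol(K,F)$. Conversely, let $F$ be monotone and $x^*\in\Sol(K,F)$. For $y\in K$ and $n\in N_K(y)$,
\[
\langle F(y)+n,\,y-x^*\rangle\ge\langle F(x^*),y-x^*\rangle\ge0,
\]
so $x^*\in M$.
\end{proof}

\end{document}
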